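# Quality of Play Versus Depth of Search in Games with Chance Moves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau constructed a game tree on which deep minimax search degenerates into random play for every imperfect evaluation function, however rarely it errs. He suggested that his results might extend to games with chance and to the decision trees of decision analysis.

We determine how far such an extension can go. We consider zero-sum game trees with at most $b$ moves per turn and a roll of a die in every round. The search has uniform depth, and the evaluation errors are independent. For a given bound on the error distribution we find an exact critical loss. When it is finite, <u>deep search rejects, in every such game, all moves that lose more than the critical amount, while for each smaller loss there is a game in which deep search incurs that loss with probability tending to one</u>.

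We also compute the critical loss up to factors depending only on $b$ and the die. Suppose that errors have size at most 1 and probability at most $\varepsilon$, and let $\theta$ solve $b\sum p_i^\theta=1$, where the $p_i$ are the probabilities of the faces. The critical loss is of order $\varepsilon^{1/\theta}$ for a fair die, and of order $\varepsilon^{1/\theta}(\ln 1/\varepsilon)^{(\theta-1)/(2\theta)}$ for a loaded one. In particular, no tree of this kind is pathological for all imperfect evaluation functions.

## INTRODUCTION

A program that looks ahead combines a great many unreliable evaluations into one decision, and doing so need not reduce the error. Nau [11] gave two results to this effect. First, on a binary tree called T(1,1), the probability of a correct decision tends to 1/2 with increasing depth for every imperfect evaluation function. Second, for almost any fixed error distribution, all but finitely many trees in a family T(r,s) likewise lead to random play.

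These results concern games without chance. Nau named this among the restrictions that might be lifted, and he expected similar theorems for decision trees. Chance, however, introduces a competing effect. Choices select for misleading evaluations, while chance moves average them. Both effects are repeated at every level of the search.

This paper settles the competition for searches of uniform depth with independent errors. Its main conclusion is that <u>if the branching is bounded and a die is rolled in every round, then at each position every sufficiently accurate evaluation function makes deep search correct with probability tending to one</u>. The die may be heavily loaded, and the tree need have no regular structure. Thus Nau's first result has no counterpart in such games. Failure of deep search at a fixed error rate and large branching does survive, and we give matching bounds on when it can occur.

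Later studies of pathology have dealt mainly with deterministic games [1, 12, 13, 14]. For games with chance, the familiar general guarantee is that a backed-up value is off by no more than the largest evaluation error. That bound does not improve as errors become rare. Other analyses control the error caused by sampling the chance moves [7]. The upward bias of a maximum of noisy estimates, which drives our example, is well known in learning [17], in decision analysis [16], and in beam search [3]. We know of no earlier sharp bound on its accumulation through arbitrary game trees with chance.

For a fair die, the recursion to which we reduce the problem is that of directed polymers on a hierarchical lattice [4]. Laws of large numbers for such recursions appear in [8]. The fair-die power $\varepsilon^{1/\theta}$ is the analogue of a known estimate for greedy lattice animals [10], and the idea of separating weights by scale is used in [5, 10]. Our contributions are the exact threshold over all game trees, a two-sided estimate for every die and every depth, and the resulting logarithmic penalty for loaded dice.

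## A MATHEMATICAL MODEL

Fix an integer $b\ge2$ and a <u>die</u> $p=(p_1,\dots,p_k)$, where $k\ge2$, $p_1\ge\dots\ge p_k>0$, and $\sum p_i=1$. The die is <u>fair</u> if all $p_i$ are equal and <u>loaded</u> otherwise.

A <u>$(b,p)$-game</u> is an infinite tree whose levels consist in turn of Max nodes, Min nodes, and chance nodes. Three such levels make a round. We require the following.

1. Every Max node and every Min node has between 1 and $b$ children.

2. Every chance node has finitely many children, whose probabilities are majorized by $p$. That is, for each $i\le k$, the $i$ largest sum to at most $p_1+\dots+p_i$. Thus dice may vary from node to node, provided that each is at least as random as $p$.

3. Every node $t$ has a real value $v(t)$. According to the type of $t$, it is the maximum, minimum, or expectation of the values of its children.

The infinite tree serves only to allow arbitrary search depths. Cutting it off anywhere below the search horizon and paying $v$ gives a finite game. Since moves may be forced, the definition includes one-person decision trees and games with a roll after each player's move. A finished game is continued by forced moves and irrelevant rolls.

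A <u>depth $d$ search</u> applies an evaluation function $f$ to the nodes reached just after the $d$-th roll. It backs up the results by maxima, minima, and expectations, and chooses a move of best backed-up value. Ties may be broken in any way. The <u>loss</u> of a move from $t$ to $u$ is $|v(t)-v(u)|$, and the move is <u>correct</u> if its loss is 0.

Write $x^+=\max(x,0)$. For integrable random variables, write $U\preceq V$ if $E(U-a)^+\le E(V-a)^+$ for all real $a$. This is the increasing convex order, and it is implied by ordinary stochastic domination.

An <u>error bound</u> is an integrable random variable $X$ with $-X\preceq X$. Every error bound has $EX\ge0$, and every nonnegative or symmetric integrable variable is an error bound. We call $f$ <u>$X$-accurate</u> if the errors $f(t)-v(t)$ on each level are independent and

$$f(t)-v(t)\preceq X,\qquad v(t)-f(t)\preceq X.$$

The errors need not be identically distributed. By Jensen's inequality, exact evaluations are always allowed.

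The principal example is $X=B_\varepsilon$, which is 1 with probability $\varepsilon$ and 0 otherwise. It covers all independent errors that have size at most 1 and occur with probability at most $\varepsilon$. Nau's probability vector $(\varepsilon,1-\varepsilon)$ is a special case.

Our results are expressed through one recursion. Put

$$Z_0=X,\qquad Y_{j+1}=\sum_{i=1}^k p_iZ_j^{(i)},\qquad Z_{j+1}=\max_{1\le a\le b}Y_{j+1}^{(a)},\tag{1}$$

where superscripts denote independent copies. The means $z_j=EZ_j$ are nondecreasing. We call their limit $z$ the <u>bias</u> of $X$. It is finite whenever $X$ is bounded.

## A PATHOLOGICAL TREE

To mislead a search, we give Max many equivalent choices after a bad move, and give Min many equivalent choices after a good one. For $\Delta>0$, let $T^*(\Delta)$ be the tree of Figure 1. Every chance node uses the die $p$, and Min's move in the first round is forced.

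```
                     Max (value Δ)
                    /             \
                 trap            sound move
                  |                   |
           all values 0         all values Δ
           in later rounds:     in later rounds:
             Max has b moves      Max has 1 move
             Min has 1 move       Min has b moves
```

FIGURE 1.--The tree $T^*(\Delta)$.

Let the errors be independent copies of $X$ below the trap and of $-X$ below the sound move. This evaluation function is $X$-accurate. If $X$ is symmetric, its errors are unbiased and identically distributed throughout the tree.

**THEOREM 1.** Let $X$ be an error bound with finite bias $z$, and let $0<\Delta<2z$. Then at the root of $T^*(\Delta)$,

$$\lim_{d\to\infty}\Pr[\text{correct decision}\mid\text{depth }d\text{ search}]=0.$$

If $\Delta<z$, the same holds for the one-person decision tree in which the sound move ends the game with a known payoff $\Delta$.

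All proofs are given in the appendix.

For $X=B_\varepsilon$, a depth 1 search of $T^*(\Delta)$ examines only $2k$ positions, and is correct with probability at least $1-2k\varepsilon$. Hence deeper search can turn nearly perfect play into play that is worse than random.

The forced moves are not essential. When errors have size at most 1, one may add moves of loss greater than 2 until each player always has $b$ choices. The search never selects these moves.

## MORE GENERAL RESULTS

The tree $T^*(\Delta)$ is very special, and a less regular tree might be expected to do more damage. The next theorem shows that none does.

**THEOREM 2.** Let $X$ be an error bound with finite bias $z$, and let $\eta>0$. At every Max or Min node of every $(b,p)$-game, for every $X$-accurate $f$ and every $d\ge1$,

$$\Pr[\text{depth }d\text{ search chooses a move of loss}\ge2z+\eta]\ \le\ \frac{2b\,(z_{d+1}-z_d)}{p_1\eta}.$$

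The right side is summable in $d$. Hence, if every incorrect move at the node loses more than $2z$, then with probability 1 the search is correct at all sufficiently large depths.

Theorems 1 and 2 identify $2z$ as the critical loss. It remains to find its size.

Consider the <u>weighted tree</u> in which every node has $bk$ children, labeled $(a,i)$ for $a\le b$ and $i\le k$. The edge to child $(a,i)$ has weight $p_i$. Let $w(u)$ be the product of the weights from the root to $u$. Place independent copies $X_\ell$ of $X$ at the nodes $\ell$ of depth $j$, and define

$$m_j=E\max_\ell\, w(\ell)X_\ell^+ .$$

This is the expected size of the largest single error at depth $j$, after discounting by the probability of the rolls that lead to it. As a maximum of independent variables, it can be computed directly from the distribution of $X$.

We write $A\asymp B$ if each side is at most a constant times the other, with constants depending only on $b$ and $p$.

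**THEOREM 3.** For every integrable $X$ with $EX\ge0$ and every $d\ge1$,

$$z_d\asymp m_0+m_1+\dots+m_d.$$

Intuitively, each scale of the search contributes the effect of its one worst error, and these contributions add.

Let $\theta>1$ be the unique solution of $b\sum_i p_i^\theta=1$.

**THEOREM 4.** Let $0<\varepsilon\le1/2$. Let $X$ be either $B_\varepsilon$ or the symmetric variable that takes each of the values $\pm1$ with probability $\varepsilon$ and is otherwise 0. Then

$$z\asymp\begin{cases}\varepsilon^{1/\theta}&\text{if the die is fair,}\\[2pt] \varepsilon^{1/\theta}\,(\ln 1/\varepsilon)^{(\theta-1)/(2\theta)}&\text{if the die is loaded.}\end{cases}$$

For example, take $b=2$. A fair coin and the die $(2/3,1/6,1/6)$ both give $\theta=2$. The critical loss is of order $\varepsilon^{1/2}$ for the coin, but of order $\varepsilon^{1/2}(\ln1/\varepsilon)^{1/4}$ for the die. With a fair die, most of the sum in Theorem 3 comes from a bounded number of depths. With a loaded die, about $\sqrt{\ln1/\varepsilon}$ depths contribute comparably.

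In both cases $z\to0$ as $\varepsilon\to0$, so Theorem 2 gives the following.

**COROLLARY.** For every Max or Min node of a $(b,p)$-game there is an $\varepsilon>0$ such that, for every $B_\varepsilon$-accurate $f$, the probability of a correct decision tends to 1 with increasing depth. The choice of $\varepsilon$ depends only on $b$, $p$, and the smallest loss of an incorrect move at that node.

The constants in Theorem 4 depend on $b$, so that theorem does not describe wide trees. Our last result does so for a loss of 1, which is the difference between a sure win and a sure loss.

**THEOREM 5.** Let $p$ be a fair die with $k$ faces, and let $X=B_\varepsilon$ with $0<\varepsilon<1$.

(a) If $\varepsilon<\frac14 b^{-2/(k-1)}$, then $2z<1$.

(b) If $\varepsilon\ge64\,b^{-2/(k-1)}$, then $2z>1$.

Consider Nau's setting, in which all values are 0 or 1 and $f$ reports the wrong one with probability $\varepsilon$. In case (a), deep search is correct in the limit at every node of every such $(b,p)$-game. In case (b), it is wrong in the limit at the root of $T^*(1)$. Thus the tolerable error rate is $b^{-2/(k-1)}$, up to absolute constant factors. Without dice, T(1,1) shows that no positive rate is tolerable.

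## DISCUSSION

Chance need not come from a die. Suppose that each round is a simultaneous move, given by a matrix with at most $b$ rows and columns whose cells lead to distinct positions. Suppose also that, in the matrix of true values, each player has an optimal mixed strategy majorized by $p$. If $y$ is Min's strategy, then adding errors $e_{ac}$ to the cells raises the value of the matrix by at most $\max_a\sum_c y_ce_{ac}$. A symmetric bound holds in the other direction. The induction in Lemma 1 below then bounds the backed-up errors by (1) again. The opponent's randomization takes the place of the die.

The uniform horizon, on the other hand, cannot simply be dropped. Take $T^*(\Delta)$ with $\Delta<1$ and $X=B_\varepsilon$. At each Max node below the trap, cut off one move just after the next roll, and continue to search the others. The truncated move receives the value 1 with probability $\varepsilon^k$. The mean backed-up values $a_j$ therefore satisfy $a_{j+1}\ge\varepsilon^k+(1-\varepsilon^k)a_j$, and tend to 1. So this selective search chooses the trap in the limit for every $\varepsilon>0$, on the same tree where uniform search is correct for small $\varepsilon$.

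We have assumed independent errors on a tree. In real games, different rolls often lead to similar or identical positions, whose errors may not average out. It remains to be determined how much dependence the corollary can tolerate.

## APPENDIX: PROOFS

Put $\delta_0=z_0\ge0$, $\delta_j=z_j-z_{j-1}$ for $j\ge1$, and $D_j=E(Z_j-z_j)^+$. Note that $EY_{j+1}=z_j$. The letter $C$ denotes constants depending only on $b$ and $p$.

We use two standard facts.

(F1) Suppose that the $U_i$ are independent, the $V_i$ are independent, and $U_i\preceq V_i$ for each $i$. If $F$ is a maximum or a nonnegative linear combination, then $F(U_1,\dots,U_n)\preceq F(V_1,\dots,V_n)$ [15].

(F2) If the $V_i$ are independent and identically distributed and $\pi$ is majorized by $p$, then $\sum\pi_iV_i\preceq\sum p_iV_i$. Indeed, after padding with zeros, $\pi$ is a convex combination of permutations of $p$ [9], and Jensen's inequality applies.

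**LEMMA 1.** In a search with an $X$-accurate $f$, let $\mathrm{Err}(t)$ be the backed-up value of $t$ minus $v(t)$. If $j$ rolls remain between $t$ and the horizon, then $\pm\mathrm{Err}(t)\preceq Z_j$.

*Proof.* This holds at the horizon. Assume it for Max nodes with $j$ rolls remaining, and consider the round above them. Errors at siblings are independent.

At a chance node, (F1) and (F2) give $\pm\mathrm{Err}\preceq Y_{j+1}$.

At a Min node $t$ with a correct child $u^*$,

$$\mathrm{Err}(t)\le\mathrm{Err}(u^*)\preceq Y_{j+1},\qquad -\mathrm{Err}(t)\le\max_u(-\mathrm{Err}(u))\preceq Z_{j+1}.$$

At a Max node $t$ with a correct child $u^*$, it follows that

$$\mathrm{Err}(t)\le\max_u\mathrm{Err}(u)\preceq Z_{j+1},\qquad -\mathrm{Err}(t)\le-\mathrm{Err}(u^*)\preceq Z_{j+1}.$$

Since $Y_{j+1}\preceq Z_{j+1}$, the claim holds for all three types. ∎

**LEMMA 2.** We have $\delta_{j+1}\ge E(Y_{j+1}-z_j)^+\ge p_1D_j$. If $z<\infty$, then $Y_j$ and $Z_j$ converge to $z$ in probability.

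*Proof.* Jensen's inequality, applied to the second copy, gives

$$z_{j+1}\ge E\max(Y_{j+1}^{(1)},Y_{j+1}^{(2)})\ge E\max(Y_{j+1},z_j).$$

This is the first inequality. The second follows from Jensen's inequality and the identity $E[Y_{j+1}-z_j\mid Z_j^{(1)}]=p_1(Z_j^{(1)}-z_j)$.

If $z<\infty$, then $\delta_j\to0$. A centered variable $U$ has $E|U|=2EU^+$, so both sequences converge to $z$ in mean. ∎

**Proof of Theorem 1.** The backed-up values of the trap and the sound move are $Y_d$ and $\Delta-Y_d'$, where $Y_d'$ is an independent copy of $Y_d$. By Lemma 2 they converge in probability to $z$ and $\Delta-z<z$. In the one-person version, the second value is exactly $\Delta<z$. ∎

**Proof of Theorem 2.** Consider a Max node; for a Min node, reverse the signs. Let $u^*$ be a correct child. If the search chooses a child $u$ of loss at least $2z+\eta$, then $\mathrm{Err}(u)-\mathrm{Err}(u^*)\ge2z+\eta$. So either $-\mathrm{Err}(u^*)\ge z+\eta/2$, or $\mathrm{Err}(u)\ge z+\eta/2$ for one of at most $b-1$ other children.

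By Markov's inequality and the two lemmas, each of these events has probability at most

$$\frac2\eta E(Z_d-z)^+\le\frac2\eta D_d\le\frac{2\delta_{d+1}}{p_1\eta}.$$

Adding them proves the bound. The last assertion follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.** Realize $Z_d$ on the weighted tree cut off at depth $d$, by putting $Z(\ell)=X_\ell$ at the leaves and

$$Z(u)=\max_a\sum_ip_iZ(u,a,i)$$

at the other nodes. Heights are measured from the leaves.

As a function of the leaf values, $Z_d$ is a maximum of linear forms. In each form the coefficient of $X_\ell$ is 0 or $w(\ell)$. The coefficients sum to 1, and their squares sum to $\rho^d$, where $\rho=\sum p_i^2<1$. Thus $Z_d$ is monotone, subadditive, and $\rho^{d/2}$-Lipschitz in the Euclidean norm. The same is true of $Y_d$.

*Step 1: exponential errors.* A $\lambda$-Lipschitz function of independent exponential variables of mean 1 has variance at most $4\lambda^2$. This is the Poincaré inequality for the exponential distribution [2]; the one-sided form follows from the two-sided form by taking absolute values. For exponential $X$ and $j\ge1$, therefore,

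$$\delta_j=E\max_a\bigl(Y_j^{(a)}-EY_j\bigr)\le\sqrt{b\operatorname{Var}Y_j}\le2\sqrt b\,\rho^{j/2}.$$

So the exponential distribution has a finite bias, which we call $K$.

*Step 2: the upper bound.* Replacing $X$ by $X^+$, we may assume that $X\ge0$. We may also assume that $EX>0$.

Let $w_j(\ell)$ be the product of the last $j$ weights on the path to the leaf $\ell$. Call $\ell$ *$j$-large* if $w_j(\ell)X_\ell>2m_j$. By Markov's inequality, a node of height $j$ has no $j$-large leaf below it with probability at least 1/2. By independence and $1-x\le e^{-x}$, the expected number of such leaves is at most $\ln2<1$.

Put $\ell$ in class $j$ if $j$ is the least index in $\{0,\dots,d\}$ for which $\ell$ is not $j$-large. If there is none, put $\ell$ in class $\infty$. The contribution of a class is the value of $Z_d$ when all other leaves are set to 0. By subadditivity, $Z_d$ is at most the sum of the contributions.

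Class 0 contributes at most $2m_0$.

For class $j$, where $1\le j\le d$, the value at a node $u$ of height $j$ is at most $2m_jN_u$. Here $N_u$ counts the $(j-1)$-large leaves below $u$. The $N_u$ are independent, and each is a sum of independent indicators with total mean at most $bk$. Hence

$$\Pr[N_u>x]\le e^{-x}Ee^{N_u}\le e^{2bk-x}.$$

Thus $N_u$ is stochastically dominated by $2bk$ plus an exponential variable. Applying Step 1 to the top $d-j$ levels, class $j$ contributes at most $2m_j(2bk+K)$ in expectation.

Class $\infty$ contributes at most $\sum_\ell w(\ell)X_\ell\mathbf 1[\ell\text{ is }d\text{-large}]$. For each $\ell$, the event that no other leaf is $d$-large is independent of $X_\ell$ and has probability at least 1/2. So the expected contribution is at most

$$2\sum_\ell E\bigl[w(\ell)X_\ell;\ \ell\text{ is the only }d\text{-large leaf}\bigr]\le2m_d.$$

Adding the contributions proves the upper bound.

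*Step 3: the lower bound.* Adding an independent uniform variable on $[0,\eta]$ to $X$ changes each $z_j$ and $m_j$ by at most $\eta$. We may therefore assume that $X$ has no atoms.

Fix $j\ge0$, and cut off the weighted tree at depth $j$. For a leaf $\ell$, let $u_h$ be its ancestor of height $h$. At each $u_h$ with $h\ge1$, replace the maximum by the choice of $a$ that leads toward $\ell$. This gives

$$Z_j\ge R_\ell+w(\ell)X_\ell.\tag{2}$$

Here $R_\ell$ is the sum of $w(u)Z(u)$ over the nodes $u$ that leave the path through the chosen $a$ but a different face of the die. In particular, $R_\ell$ is independent of $X_\ell$.

Those nodes $u$ that have height $h-1$ have total weight $w(u_h)-w(u_{h-1})$. Summation by parts gives

$$ER_\ell=\sum_{h=1}^j\bigl(w(u_h)-w(u_{h-1})\bigr)z_{h-1}=z_j-\sum_{h=0}^jw(u_h)\delta_h\ge z_j-c_j,$$

where $c_j=\sum_{h=0}^jp_1^{\,j-h}\delta_h$. Since $EX\ge0$, Jensen's inequality in $X_\ell$ and (2) give $E(R_\ell-z_j)^+\le D_j$. Consequently

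$$E(z_j-R_\ell)^+\le D_j+c_j.\tag{3}$$

Let $M=\max_\ell w(\ell)X_\ell$, and let $\tau$ be a median of $M$. The events $A_\ell=\{w(\ell)X_\ell>\tau\}$ are independent, and their union $A$ has probability 1/2. Hence $\sum\Pr[A_\ell]\le\ln2<1$. Applying (2) to the maximizing leaf gives

$$M^+\mathbf 1_A\le(Z_j-z_j)^++\sum_\ell\mathbf 1_{A_\ell}(z_j-R_\ell)^+.$$

The left side has mean at least $m_j/2$, because $A$ is the upper half of the distribution of $M$. Also, $A_\ell$ is independent of $R_\ell$. By (3) and Lemma 2,

$$m_j\le4D_j+2c_j\le4\delta_{j+1}/p_1+2c_j.$$

Summing over $j<d$ yields

$$\sum_{j<d}m_j\le\Bigl(\frac4{p_1}+\frac2{1-p_1}\Bigr)z_d.$$

Finally, bounding the maximum over the $bk$ subtrees of the root by their sum gives $m_d\le b\,m_{d-1}$. This completes the lower bound. ∎

**Proof of Theorem 4.** For both choices of $X$, the variable $X^+$ is distributed as $B_\varepsilon$. By Theorem 3, $z\asymp\sum_{j\ge0}m_j$. We use the estimate $1-(1-\varepsilon)^n\asymp\min(1,\varepsilon n)$ for integers $n\ge0$.

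For a fair die, $bk=k^\theta$, and so $m_j\asymp k^{-j}\min(1,\varepsilon k^{\theta j})$. These terms increase geometrically until $k^{-j}\asymp\varepsilon^{1/\theta}$, and then decrease geometrically. Their sum is of order $\varepsilon^{1/\theta}$.

Now let the die be loaded. We use the standard many-to-one change of measure for branching random walks. Descend the weighted tree at random, taking edge $(a,i)$ with probability $p_i^\theta$. Let $S_j$ be minus the logarithm of the weight reached after $j$ steps. Then $S_j$ is a random walk with nonconstant steps in $[\alpha,\beta]=[\ln1/p_1,\ln1/p_k]$, where $\alpha>0$. Let $\mu$ be the mean step.

A node $\ell$ is reached with probability $w(\ell)^\theta$. So the number of nodes at depth $j$ with weight greater than $e^{-x}$ is $e^{\theta x}g_j(x)$, where

$$g_j(x)=E\bigl[e^{-\theta(x-S_j)};\ S_j<x\bigr].$$

Writing each $m_j$ as the integral of a tail probability, we obtain

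$$z\asymp\int_0^\infty e^{-x}H(x)\,dx,\qquad H(x)=\sum_{j\ge0}\min\bigl(1,\varepsilon e^{\theta x}g_j(x)\bigr).\tag{4}$$

We need three estimates:

$$\sum_jg_j(x)\asymp1\quad(x>0),\tag{5}$$

$$g_j(x)\le C/\sqrt x\quad(x\ge1),\tag{6}$$

$$\sum_jg_j(x)\,e^{|j\mu-x|/\sqrt x}\le C\quad(x\ge1).\tag{7}$$

Since the steps lie in $[\alpha,\beta]$, every path satisfies, for $\gamma>0$ and $x>0$,

$$e^{-\gamma\beta}\le\sum_je^{-\gamma(x-S_j)}\mathbf 1[S_j<x]\le(1-e^{-\gamma\alpha})^{-1}.\tag{8}$$

Taking $\gamma=\theta$ proves (5).

For (6), if $j\le x/(2\beta)$, then $g_j(x)\le e^{-\theta x/2}$. Otherwise the Berry–Esseen theorem shows that $S_j$ lies in any given unit interval with probability at most $C/\sqrt j$, which is at most a constant times $1/\sqrt x$. Summing over the intervals $[x-i-1,x-i)$ with weights $e^{-\theta i}$ proves (6).

For (7), put $G=\max_{j\le x/\alpha}|S_j-j\mu|$. If $S_j<x$ and $x\ge1$, then

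$$|j\mu-x|/\sqrt x\le G/\sqrt x+(x-S_j).$$

By (8) with $\gamma=\theta-1$, the sum in (7) is at most $C\,Ee^{G/\sqrt x}$. Hoeffding's maximal inequality [6] gives $\Pr[G>u\sqrt x]\le2e^{-2\alpha u^2/\beta^2}$ for $u>0$, so this expectation is bounded. This proves (7).

We may assume that $\varepsilon$ is small, since $0<z\le1$ and $\sum m_j\ge\varepsilon$ settle the remaining range. Put $L=\ln1/\varepsilon$, and define $x_0$ by $\varepsilon e^{\theta x_0}=\sqrt L$. Then $x_0\ge2$ and $x_0\asymp L$. The claimed order of $z$ is

$$\psi=\varepsilon^{1/\theta}L^{(\theta-1)/(2\theta)}=\sqrt L\,e^{-x_0}=\varepsilon e^{(\theta-1)x_0}.$$

By (5), $H(x)\le C\varepsilon e^{\theta x}$. So the part of the integral (4) over $[0,x_0]$ is at most $C\psi$.

On $[x_0-1,x_0]$, (6) gives $\varepsilon e^{\theta x}g_j(x)\le C$ for every $j$. Truncation at 1 therefore changes each term by at most a constant factor, and (5) gives $H(x)\asymp\sqrt L$. This interval alone contributes an amount of order $\psi$.

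Finally, let $x=x_0+y$ with $y\ge0$. At most $1+2\theta y\sqrt x/\mu$ indices satisfy $|j\mu-x|\le\theta y\sqrt x$, and each contributes at most 1 to $H(x)$. By (7), the other indices together contribute at most $\sqrt L\,e^{\theta y}\cdot Ce^{-\theta y}$. Hence $H(x_0+y)\le C\sqrt L(1+y)^2$, and the rest of the integral is at most $C\psi$. ∎

**Proof of Theorem 5.** Put $N_j=k^jZ_j$. Then $N_{j+1}$ is the maximum of $b$ independent sums, each of $k$ independent copies of $N_j$.

(a) Let $\lambda=\ln1/\varepsilon$ and $\Lambda_j=\ln Ee^{\lambda N_j}$. Then $\Lambda_0\le\ln2$ and $\Lambda_{j+1}\le\ln b+k\Lambda_j$. By Jensen's inequality,

$$\lambda z_j\le k^{-j}\Lambda_j\le\ln2+\frac{\ln b}{k-1}.$$

The right side does not depend on $j$, and by hypothesis it is less than $\lambda/2$.

(b) Put $\sigma=b^{-1/(k-1)}$. The hypothesis says that $\varepsilon\ge64\sigma^2$, so $\sigma\le1/8$ and $b\ge8^{k-1}$. We repeatedly use the inequality

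$$1-(1-y)^b\ge\tfrac12\min(1,by)\qquad(0\le y\le1).\tag{9}$$

It suffices to find $j$ with $\Pr[Z_j>1/2]\ge1/2$. Since $Z_j$ has finitely many values, we then have $\Pr[Z_j\ge y]\ge1/2$ for some $y>1/2$. By (9) and $b2^{-k}\ge1$, this inequality persists for all later $j$. Lemma 2 then gives $z\ge y$.

Suppose first that $k$ is even. Put $u_j=\Pr[Z_j\ge1/2]$ and $v_j=\Pr[Z_j>1/2]$, noting that $v_j>0$. Since $b\varepsilon^{k/2}\ge8^k\sigma$, (9) gives $u_1\ge4\sigma$. Whenever $u_j\ge4\sigma$,

$$u_{j+1}\ge\tfrac12\min(1,bu_j^k)\ge\min(\tfrac12,2u_j).$$

So $u_j\ge1/2$ for all large $j$. From then on,

$$v_{j+1}\ge\tfrac12\min(1,bu_j^{k-1}v_j)\ge\min(\tfrac12,2v_j),$$

and $v_j$ also reaches 1/2.

Suppose next that $k=2h+1$. Put $u_j=\Pr[N_j\ge(k^j-1)/2]$ and $v_j=\Pr[N_j\ge(k^j+1)/2]$, so that $u_0=1$ and $v_0=\varepsilon$. By (9),

$$u_{j+1}\ge\tfrac12\min(1,bu_j^{h+1}v_j^h),\qquad v_{j+1}\ge\tfrac12\min(1,bu_j^hv_j^{h+1}).$$

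If $u_j\ge1/2$ and $v_j\ge8\sigma^2$, then $b(u_jv_j)^h\ge4$. Hence $u_{j+1}\ge1/2$ and $v_{j+1}\ge\min(\frac12,2v_j)\ge8\sigma^2$. By induction $v_j$ reaches 1/2, and $v_j=\Pr[Z_j>1/2]$. ∎
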